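# INTERIOR STRUCTURE OF OPTIMAL CONTROLS AND MULTIPLIERS FOR A STATE-CONSTRAINED SEMILINEAR HEAT EQUATION WITH WIDE CONTROL BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a tracking problem without control cost for a semilinear heat equation, with pointwise state constraints and a distributed control satisfying $|u|\le M$. The data are smooth, the dimension is arbitrary, and $M$ is large but finite. We describe every optimal pair, with its multipliers, on any interior region where the target crosses the state bounds transversally in space. The contact set and the set where the state equals the target have regular boundaries. They are separated by a layer of width of order $1/M$, in which the control switches on infinitely many regular hypersurfaces. The multiplier of the state equation is Lipschitz, and its gradient jumps at the edge of the contact set. The multiplier of the state constraint is an explicit function plus a nonvanishing surface measure.

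## 1. INTRODUCTION

This paper deals with the optimal control of a semilinear heat equation under pointwise bounds on the control and the state, when the cost only measures the distance to a target. Bergounioux and Tröltzsch [3] asked how regular the multiplier of the state equation can be, and what an optimal pair looks like. They found a multiplier in $L^r$ for $r<(n+2)/n$. They also proved a generalized bang-bang principle: almost everywhere, the state is on a bound, or it equals the target, or the control is on a bound. This principle does not say where each alternative holds, how the three regions meet, or what the multipliers do at the junctions.

We answer these questions when the control bound $M$ is large, in the interior of the cylinder and away from points where the target is spatially tangent to a state bound. All hypotheses concern the data. Our result, Theorem 6.1, gives the following picture.

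- Outside a layer of width $O(1/M)$ around the crossing of the target with a bound, the optimal state is exactly the truncated target.
- One side of the layer is the boundary of the contact set. Starting from it, the control alternates between its bounds on infinitely many shells, which accumulate geometrically at the other side. All interfaces are regular hypersurfaces, and we compute their positions to leading order.
- The adjoint state is Lipschitz and is not $C^1$. The multiplier of the state constraint has a surface part, whose density we also compute to leading order.

For elliptic problems with a control cost, Bergounioux and Kunisch [2] split the multiplier into a volume part and a boundary part, assuming that the active set is regular. Casas, Mateos and Vexler [8] proved that the elliptic adjoint state is bounded. In the parabolic case, Christof and Vexler [10] improved the regularity of the adjoint state, while Casas, Mateos and Rösch [7] leave its boundedness open.

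Accumulating switches go back to Fuller [12]; see [17] for the theory for ordinary differential equations. Bang-bang and singular controls of partial differential equations are discussed in [15], and Christof [9] constructs a parabolic boundary control with infinitely many switches in time. Regularity of switching sets is proved in [11] for elliptic bilinear problems, whose solutions have no singular region.

The central step here is a rigidity theorem: the limit problem obtained by magnifying the layer has only one solution, which is Fuller's trajectory cut off by the obstacle (Theorem 4.1). Hence both sides of the layer are flat at every point, and we can linearize there. The other tools adapt known methods. Our energy argument for exact vanishing is in the spirit of Bernis [4]. Improvement of flatness by linearization was used for a fourth order obstacle problem by Aleksanyan [1], following Andersson. For the parabolic obstacle problem, regularity at flat points is known in essence [5, 14].

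Section 2 contains the problem and its optimality system. We locate the layer in Section 3, solve the limit problem in Section 4, and linearize in Section 5. The structure theorem and some examples are given in Section 6.

## 2. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a smooth bounded domain, $Q=\Omega\times\,]0,T[$ and $\Sigma=\partial\Omega\times\,]0,T[$. We write $X=(x,t)$ and $x=(x_1,x')$, and we put
$$H=\partial_t-\Delta,\qquad H^*=-\partial_t-\Delta,\qquad \mathcal C_r(X)=B_r(x)\times\,]t-r^2,t+r^2[\,,\qquad \mathcal C_r=\mathcal C_r(0).$$
The symbol $\nabla$ denotes the spatial gradient. Distances, Lipschitz continuity and the classes $C^{j+\beta}$ refer to the parabolic metric $|x|+|t|^{1/2}$, and $\beta\in\,]0,1[$ is fixed. A $C^{1+\beta}$ *hypersurface* is locally, after a rotation in space, a graph $x_1=\gamma(x',t)$ with $\gamma\in C^{1+\beta}$. We use the linear parabolic theory of [13] freely.

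The problem is to minimize
$$(P_M)\qquad \frac12\int_Q(y-z_d)^2\,dx\,dt$$
subject to
$$Hy+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0,\qquad |u|\le M,\qquad \varphi\le y\le\psi .$$
We assume throughout that
$$f\in C^1(\mathbb R),\quad f'\ge0,\quad f(0)=0,\qquad z_d,\varphi,\psi\in C^{2+\beta}(\bar Q),\qquad \varphi<0<\psi\ \text{ on }\bar Q. \tag{2.1}$$

The pair $(0,0)$ is feasible, and optimal pairs exist by the argument of [3, Theorem 2.3]. Feasible states are uniformly bounded, so $|f(y)-f'(y)y|\le M_1$ with $M_1$ independent of $M$. For $M\ge M_1$ this is condition (5.5) of [3]: the strictly feasible state $0$ can be reached in the linearized problem.

Under this linearized Slater condition the usual multiplier rule applies (see [6] and [7, Theorem 3.1]). For each locally optimal pair there are a function $p$, belonging to $L^r(Q)$ for all $r<(n+2)/n$, and a measure $\mu$ on $\bar Q$ such that
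$$\int_Q p\,(Hz+f'(y)z)=\int_Q(y-z_d)z+\int_{\bar Q}z\,d\mu, \tag{2.2}$$
$$u\in-M\operatorname{Sign}p,\qquad \operatorname{supp}\mu^+\subset\{y=\psi\},\qquad \operatorname{supp}\mu^-\subset\{y=\varphi\}. \tag{2.3}$$
Here $\operatorname{Sign}0=[-1,1]$. The test function $z\in W^{2,1}_q(Q)$, $q>n+2$, vanishes on $\Sigma$ and at $t=0$. The multiplier $\bar q$ of [3] corresponds to $-p$.

**Definition 2.1:** An *extremal* is a feasible pair $(y,u)$ together with $(p,\mu)$ satisfying (2.2) and (2.3).

We introduce the truncated target and the crossing set
$$\hat z=\max(\varphi,\min(z_d,\psi)),\qquad \Gamma=\{z_d=\psi\}\cup\{z_d=\varphi\}.$$
On the upper sheet $\{z_d=\psi\}$ we write $\nabla(z_d-\psi)=k\nu$, with $k\ge0$ and $|\nu|=1$. On the lower sheet we write $\nabla(\varphi-z_d)=k\nu$. Transversality means $k>0$. A change of all signs exchanges the two sheets, so we argue on the upper one.

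To magnify an extremal around $X_0$, we evaluate the functions
$$W=M(y-z_d),\qquad G=M(\psi-y),\qquad P=M^3p,\qquad \xi=-u/M$$
at $X_0+(x/M,t/M^2)$. We keep the letter $\mu$ for the rescaled measure. Wherever $y>\varphi$ we obtain
$$HW=-\xi-a_d,\qquad HG=\xi+a_\psi,\qquad \xi\in\operatorname{Sign}P, \tag{2.4}$$
$$H^*P+cP=W+\mu,\qquad G\ge0,\qquad\mu\ge0,\qquad G\mu=0, \tag{2.5}$$
where
$$a_d=\frac{Hz_d+f(y)}M,\qquad a_\psi=\frac{H\psi+f(y)}M,\qquad c=\frac{f'(y)}{M^2}.$$
When speaking of this system we always assume $|a_d|,|a_\psi|\le\frac12$ and $0\le c\le1$, as is the case for large $M$. Note that $W,G\in W^{2,1}_{q,loc}$ for all finite $q$.

## 3. LOCALIZATION OF THE LAYER

We begin with two criteria for exact vanishing.

**Lemma 3.1:** Let $|HV|\le K$ in $\mathcal C_1$ and $P\in L^1(\mathcal C_1)$. Assume that, for some $\varepsilon\ge0$ and all $0\le\eta\in C_c^\infty(\mathcal C_1)$,
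$$\int\eta\,(V^2+|P|)\le\varepsilon\int\eta+K\int|P|\Big(|V|(\eta+|H\eta|)+|\nabla V||\nabla\eta|\Big). \tag{3.1}$$
Put $E(\rho)=\int_{\mathcal C_\rho}(V^2+|P|)$. There are $\theta,e_*,C>0$, depending only on $n$ and $K$, such that:

(i) if $E(1)\le1$, then $E(\frac12)\le C\varepsilon+CE(1)^{1+\theta}$;

(ii) if $\varepsilon=0$ and $E(1)\le e_*$, then $V=P=0$ in $\mathcal C_{1/2}$.

*Proof.-* If $E(1)\le1$, interior estimates bound $V$ in $C^{1+1/2}(\mathcal C_{3/4})$. By interpolation, $|V|+|\nabla V|\le CE(\rho)^\theta$ on $\mathcal C_\rho$ for $\frac12\le\rho\le\frac34$. A cut-off function in (3.1) gives
$$E(\rho')\le C\varepsilon+C(\rho-\rho')^{-2}E(\rho)^{1+\theta},\qquad \tfrac12\le\rho'<\rho\le\tfrac34 .$$
This proves (i). If $\varepsilon=0$, the numbers $E_j=E(\frac12+2^{-j-2})$ satisfy $E_{j+1}\le C4^jE_j^{1+\theta}$. They tend to zero when $E_0$ is small. ■

**Remark 3.1:** Where $\mu=0$, the pair $(W,P)$ satisfies (3.1) with $\varepsilon=0$ and $K=4$. Indeed, test (2.5) with $\eta W$ and use $(\xi+a_d)P\ge|P|/2$.

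We shall use Kato's inequality in the following form. If $v,h\in L^1_{loc}$, $\mu\ge0$ and $Hv\le h+\mu$, then $Hv^+\le h\chi_{\{v>0\}}+\mu$. The same holds for $H^*$. It is proved by mollifying $v$ and composing with smooth convex approximations of the positive part.

**Lemma 3.2:** There is $e_1=e_1(n)>0$ with the following property. If $b>0$, $v\ge0$, $Hv\le-b\chi_{\{v>0\}}$ in $\mathcal C_r$ and $\int_{\mathcal C_r}v\le e_1br^{n+4}$, then $v=0$ in $\mathcal C_{r/2}$. The same holds for $H^*$.

*Proof.-* We may take $b=r=1$. Since $v$ is subcaloric, $v\le Ce_1$ on $\mathcal C_{3/4}$. The function
$$B=\frac{(|x|-\frac12)_+^2+(-t-\frac14)_+}{2n+1}$$
satisfies $HB\ge-1$, so $(v-B)^+$ is subcaloric by Kato's inequality. For small $e_1$ it vanishes near the parabolic boundary of $\mathcal C_{3/4}$. Hence $v\le B$ in that cylinder. ■

The next lemma removes the measure from the inequality for $P^+$.

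**Lemma 3.3:** Let (2.4) and (2.5) hold in $\mathcal C_r$, with $P$ locally integrable to some power greater than one.

(i) We have $H^*P^+\le W\chi_{\{P>0\}}$ and $H^*P^-\le|W|$.

(ii) If $W\le-b<0$ and $\int_{\mathcal C_r}P^+\le e_1br^{n+4}$, then in $\mathcal C_{r/2}$
$$P\le0,\qquad HG=(a_\psi-1)\chi_{\{G>0\}}.$$

*Proof.-* Kato's inequality gives the bound for $P^-$, and also $H^*P^+\le W\chi_{\{P>0\}}+\mu$. We test the latter with $\zeta^2B_\tau$, where $\zeta\in C_c^\infty$ and $B_\tau=1-e^{-G/\tau}$. This test function vanishes on the support of $\mu$. On $\{P>0\}$ we have $HG\ge\frac12$, and therefore
$$H(\zeta^2B_\tau)\ge B_\tau H(\zeta^2)+e^{-G/\tau}\Big(\frac{\zeta^2|\nabla G|^2}{\tau^2}-\frac{4\zeta\nabla\zeta\cdot\nabla G}{\tau}\Big)\ge B_\tau H(\zeta^2)-4|\nabla\zeta|^2e^{-G/\tau}.$$
Since $HG=0$ a.e. on $\{G=0\}$, we have $G>0$ a.e. on $\{P>0\}$. Letting $\tau\to0$ yields $\int P^+H(\zeta^2)\le\int_{\{P>0\}}W\zeta^2$. Mollifiers may be chosen to be squares, so (i) follows.

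Under the assumptions of (ii), Lemma 3.2 gives $P\le0$ in $\mathcal C_{r/2}$. In the open set $\{G>0\}$ we have $P\in W^{2,1}_{q,loc}$ and $H^*P+cP=W\ne0$. Hence $P<0$ and $\xi=-1$ almost everywhere there. ■

**Proposition 3.1:** Let $\mathcal K\subset Q$ be compact. There are $C$ and $L$ such that, for large $M$, every extremal satisfies
$$|y-\hat z|\le C/M,\qquad |p|\le C/M^3\qquad\text{on }\mathcal K .$$
Moreover, $y=\hat z$ and $p=0$ near each point of $\mathcal K$ where $|z_d-\psi|$ and $|z_d-\varphi|$ are both at least $L/M$.

*Proof.-* Taking $z=y$ in (2.2) gives $(M-M_1)\|p\|_{L^1}\le C$.

Fix a smooth function $g$ with $g(s)\ge s^+$ everywhere and $g(s)=s^+$ for $|s|\ge1$. For $\tau=N/M$, put
$$\tilde z=z_d-\tau g\Big(\frac{z_d-\psi}\tau\Big)+\tau g\Big(\frac{\varphi-z_d}\tau\Big),\qquad \mathcal L=\{|z_d-\psi|<\tau\}\cup\{|z_d-\varphi|<\tau\}.$$
We fix $N$ so large that $|H\tilde z|\le M/4$ for large $M$. We also have $\varphi\le\tilde z\le\psi$, with $\tilde z=\hat z$ outside $\mathcal L$ and $|\tilde z-z_d|\le C/M$ in $\mathcal L$.

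Let $v=y-\tilde z$. Then $|Hv|\le2M$, $v\mu\ge0$, and $p\,(Hv+f'(y)v)\le-\frac M2|p|$. Since $(\hat z-z_d)(y-\hat z)\ge0$, we also have $(y-z_d)v\ge\frac12v^2-CM^{-2}\chi_{\mathcal L}$. Thus (2.2) with $z=\eta v$ gives
$$\int\eta\,(v^2+M|p|)\le\frac C{M^2}\int_{\mathcal L}\eta+4\int|p|\big(|v||H\eta|+|\nabla v||\nabla\eta|\big).$$

Choose $r_0$ such that $\mathcal C_{r_0}(X_0)\subset Q$ for all $X_0\in\mathcal K$. For $r\le r_0$, evaluate $v/(Mr^2)$ and $p/(Mr^4)$ at $X_0+(rx,r^2t)$. These functions satisfy (3.1) with $\varepsilon=C(Mr)^{-4}$, and with $\varepsilon=0$ if $\mathcal C_r(X_0)$ misses $\mathcal L$. Let $e(r)$ be their energy $E(1)$. Then $e(r)\le CM^{-2}$ for $r_0/2\le r\le r_0$, and
$$e(r/2)\le C(Mr)^{-4}+Ce(r)^{1+\theta}\qquad\text{whenever }e(r)\le1 .$$
Choose $e_0\le\min(1,e_*)$ with $Ce_0^\theta\le\frac12$, and then $R$ with $CR^{-4}\le e_0/2$. For large $M$, induction gives $e(r)\le e_0$ for all $r\in[R/M,r_0]$.

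We use this at $r=R/M$. Interior estimates give $|v|\le C/M$ in $\mathcal C_{r/2}(X_0)$. If $\mathcal C_r(X_0)$ misses $\mathcal L$, Lemma 3.1(ii) gives $v=p=0$ in $\mathcal C_{r/2}(X_0)$. This proves the last assertion.

Otherwise, $y$ and $z_d$ are both within $C/M$ of one bound, say $\psi$, in $\mathcal C_{r/2}(X_0)$. In the magnified variables, $W$ is bounded and $P$ is bounded in $L^1$. Lemma 3.3(i) gives $H^*|P|\le C$, so $P$ is bounded near the origin. ■

## 4. THE LIMIT PROBLEM

### 4.1. Fuller profiles

Let $|a|\le\frac12$. A *Fuller profile* for $a$ is a function $F\in C^{3,1}_{loc}(\mathbb R)$ such that
$$F''''+a\in-\operatorname{Sign}F\quad\text{a.e.},\qquad \min\operatorname{supp}F=0. \tag{4.1}$$
We write $F_\ell(x)=\ell^{-4}F(\ell x)$, and we set
$$\sigma=\Big(\frac{\sqrt{33}-5}2\Big)^{1/2}\approx0.6101,\qquad \lambda=\frac{1-\sigma}{1+\sigma}\approx0.2421,\qquad c_F=\frac\sigma{1+\sigma^2}\approx0.4446 .$$
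The following facts are essentially classical [12, 17]. We prove them in the form we need.

**Lemma 4.1:** (i) Profiles exist, and those for a given $a$ are the rescalings $F_\ell$ of any one of them. The positive zeros of $F$ are simple and form a decreasing sequence $(z_j)_{j\in\mathbb Z}$. There is $\kappa=\kappa(a)\in\,]0,1[$ with $z_{j+2}=\kappa z_j$ and $F_\kappa=F$.

(ii) The function $\kappa$ is Lipschitz. On $[-R,R]$, each profile for $a$ is uniformly within $C_R|a-a'|$ of a profile for $a'$. The set of all profiles is compact in $C^3_{loc}$, and
$$C^{-1}x^4\le|F(x)|+x|F'(x)|\le Cx^4\qquad(x>0).$$

(iii) For $a=0$ we have $z_{j+1}=\lambda z_j$. If $D>0$ is a zero with $F<0$ on $]\lambda D,D[$, and $k=\sigma D$, then
$$F'''(D)=k,\qquad F''(D)=c_Fk^2,\qquad F'(D)=\tfrac12c_F^2k^3 .$$

*Proof.-* Consider two solutions of the inclusion that vanish near $-\infty$ and have the same value and slope at $x_0$. They agree on $]-\infty,x_0]$, because their difference $Y$ satisfies $\int_{-\infty}^{x_0}|Y''|^2=\int_{-\infty}^{x_0}Y''''Y\le0$. In particular, positive zeros of a profile are simple.

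Between zeros, $F''''$ is a nonzero constant of sign opposite to $F$. Hence $F$ cannot keep one sign near $0$, where its Cauchy data vanish, nor near $+\infty$.

Take zeros with positive slope of two profiles, and rescale one profile so that these slopes agree. After a translation, the two functions coincide to the left of the zero. The translation is trivial, since both supports begin at $0$. The functions also coincide to the right, since continuation through simple zeros is unique. Applying this to consecutive zeros with positive slope of a single profile, we obtain $\kappa$.

For existence, let $Y_a$ minimize $\int_{-\infty}^0(\frac12|Y''|^2+|Y|+aY)$ subject to $Y(0)=0$ and $Y'(0)=1$. It solves the inclusion, and its energy is bounded uniformly in $a$. Hence a fixed interval $[-L_0,0]$ contains a subinterval of length two on which the energy is small. Remark 3.1 and Lemma 3.1, applied to $(-Y_a'',Y_a)$, show that $Y_a$ vanishes on an interval. By minimality it vanishes to the left of that interval. We translate it and continue it to the right. This is possible because the right-hand side of the inclusion is bounded, convex valued and upper semicontinuous. Thus (i) holds.

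Subtracting two inclusions gives
$$\|Y_a''-Y_{a'}''\|_{L^2}^2\le|a-a'|\,\|Y_a-Y_{a'}\|_{L^1}.$$
So $a\mapsto Y_a$ is Lipschitz with values in $C^1[-L_0,0]$. Let $z$ be the largest negative zero of $Y_a$ with positive slope. The zeros are simple, so $z$ and $Y_a'(z)=\kappa^3$ are Lipschitz in $a$. The same is then true of the length $D=-z/(1-\kappa)$ of the support. The profile equal to $D^{-4}Y_a(D(x-1))$ for $x\le1$ is therefore Lipschitz in $a$, uniformly on bounded intervals by self-similarity. Every profile is a rescaling of it with $\ell\in[\kappa,1]$. This proves (ii).

For $a=0$, the function $-F$ is also a profile, so the zeros are geometric with ratio $\lambda=\sqrt\kappa$. With $m_l=(1-\lambda^l)/(1+\lambda^l)$ we have $\int_0^Dx^{l-1}F''''\,dx=m_lD^l/l$. By Taylor's formula, $F(D)=0$ reads
$$4m_1-6m_2+4m_3-m_4=0 .$$
In terms of $\sigma=m_1$, this reduces to $\sigma^4+5\sigma^2-2=0$. Taylor's formula also gives $F'''(D)=m_1D$ and $F''(D)=(m_1-m_2/2)D^2$. Finally, $F'(D)$ follows from the first integral $F'F'''-\frac12(F'')^2+|F|=0$. ■

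### 4.2. Rigidity of the layer

Fix $k>0$. The limit of (2.4), (2.5) is the following system in $\mathbb R^{n+1}$:
$$\begin{gathered}HW=-\xi,\qquad \xi\in\operatorname{Sign}P,\qquad H^*P=W+\mu,\\ G=-kx_1-W\ge0,\qquad\mu\ge0,\qquad G\mu=0 .\end{gathered} \tag{4.2}$$
Take $F$ as in Lemma 4.1(iii) with $D=k/\sigma$, and put $x_c=c_Fk$ and $x_s=x_c-D$. Define
$$(P_0,W_0)=\begin{cases}\big(F(x_1-x_s),\,-F''(x_1-x_s)\big),&x_1\le x_c,\\ (0,\,-kx_1),&x_1\ge x_c.\end{cases}$$
By Lemma 4.1(iii), $W_0$ is $C^{1,1}$. The function $F'''$ is piecewise linear, with values $\pm\sigma z_j$ at the zeros of $F$. Hence $G_0=-kx_1-W_0$ is strictly decreasing for $x_1<x_c$. Near $x_c$ it equals $\frac12(x_c-x_1)_+^2$. We have thus found a solution of (4.2), with
$$\xi_0=\operatorname{sign}P_0,\qquad \mu_0=kx_1\chi_{\{x_1>x_c\}}+\tfrac12c_F^2k^3\,\delta_{\{x_1=x_c\}},$$
where $\operatorname{sign}0=0$. We fix $b>0$ and $r\in\,]0,\frac1{16}]$ such that
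$$W_0\le-2b\quad\text{and}\quad P_0\le0\qquad\text{for }x_1\ge x_c-8r. \tag{4.3}$$

**Theorem 4.1:** Let $(W,P,\mu)$ solve (4.2). Assume that $W-W_0$ and $P-P_0$ are bounded and vanish for $|x_1|\ge L$, for some $L$. Then $(W,P,\mu)=(W_0,P_0,\mu_0)$.

*Proof.-* We may take $L>|x_s|+x_c+1$. Put $\omega=W-W_0=G_0-G$ and $\pi=P-P_0$. The function $\omega$ is bounded in $W^{2,1}_q$ on unit cylinders. The measure $\mu=H^*P-W$ has uniformly bounded mass on unit cylinders meeting the strip $\{|x_1|\le L\}$. Define
$$e=\omega^2+\pi(\xi-\xi_0)+G_0\mu+G\mu_0 .$$
Each term is a nonnegative measure carried by the strip.

For $0<\delta\le1$, let $\eta_\delta=\exp\big(-\delta\sqrt{1+|x'|^2+t^2}\big)$. Its derivatives of orders one to three are bounded by $C\delta\eta_\delta$. Testing $H^*\pi=\omega+\mu-\mu_0$ with $\eta_\delta\omega$, we find
$$\int\eta_\delta\,de=\int\pi\,\big(\omega H\eta_\delta-2\nabla\eta_\delta\cdot\nabla\omega\big). \tag{4.4}$$
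We shall bound the right side by $C\delta$ times the left side.

For $Z\in\mathbb R^{n-1}\times\mathbb R$, let $A_\rho(Z)$ be the set of points whose coordinates $(x',t)$ are at Euclidean distance less than $\rho$ from $Z$. Put
$$N(Z)=\|\pi\|_{L^1(A_4(Z))}+\|\omega\|_{L^2(A_4(Z))}.$$

*Step 1.* If $\zeta(x',t)$ is supported in $A_1(Z)$ and $2\le l\le n$, then
$$\Big|\int\zeta\pi\omega\Big|\le C\|\zeta\|_{C^1}N(Z)^2,\qquad \Big|\int\zeta\pi\,\partial_l\omega\Big|\le C\|\zeta\|_{C^1}N(Z)^2. \tag{4.5}$$
Since $\pi$, $\omega$ and $\nabla\omega$ are bounded, we may suppose that $N(Z)$ is below a small fixed threshold. By interpolation, $\omega$ is then uniformly small in $A_3(Z)$.

By (4.3) and Lemma 3.3(ii), we have $HG=-\chi_{\{G>0\}}$ in $A_2(Z)\cap\{x_1>x_c-4r\}$. The absolute value of the difference of two nonnegative solutions of this equation is subcaloric. We compare $G$ with $G_0$ and with its own translates. It follows that $|\omega|$ and $|\partial_l\omega|=|\partial_lG|$ are subcaloric. The Caccioppoli and mean value inequalities give
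$$|\omega|+|\partial_l\omega|\le CN(Z)\qquad\text{in }A_1(Z)\cap\{x_1\ge x_c-2r\}.$$
This bounds the contribution of that region to (4.5).

In $A_3(Z)\cap\{x_1<x_c-r\}$, both $G$ and $G_0$ are positive, so $H^*\pi=\omega$. Hence $\pi$ and $\nabla\pi$ have $L^2$ norm at most $CN(Z)$ on $A_1(Z)\cap\{x_1<x_c-2r\}$. An integration by parts in $x_l$ bounds the remaining contribution.

*Step 2.* There is $\delta_0>0$ such that, with $\theta_Z=\eta_{\delta_0}(\cdot-Z)$,
$$N(Z)^2\le C\,\mathcal E,\qquad\text{where }\ \mathcal E=\int\theta_Z\,de. \tag{4.6}$$
Only the norm of $\pi$ needs an argument. For $0<h\le1$, let $\phi(x_1)$ be the $C^{1,1}$ function on $[-L-1,\infty[$ defined by
$$\phi=0\ \text{ for }x_1\ge x_c+h,\qquad \phi''=\frac{2L+2}h\ \text{ on }]x_c,x_c+h[\,,\qquad \phi''=-1\ \text{ for }x_1<x_c .$$
Then $\phi$ is bounded independently of $h$, and
$$0\le\phi\le C\big(h+(x_c-x_1)^+\big)\le C\big(h+G_0/h\big).$$
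Kato's inequality gives $H^*|\pi|\le|\omega|+\mu+\mu_0$, and all terms vanish for $x_1<-L$. We test this inequality with $\theta_Z\phi$ and obtain
$$\int_{\{x_1<x_c\}}\theta_Z|\pi|\le\frac Ch\int_{\{x_1>x_c\}}\theta_Z|\pi|+C\delta_0\int\theta_Z|\pi|+\int\theta_Z\phi\,\big(|\omega|+\mu+\mu_0\big).$$
We fix $\delta_0$ so small that the middle term can be absorbed. For $x_1>x_c$ we have $|\pi|=\pi(\xi-\xi_0)\le e$. Moreover, $|\omega|\le h+\omega^2/h$, $G_0\mu\le e$ and $G_0\mu_0=0$. The local mass bounds therefore give
$$\int\theta_Z|\pi|\le C(h+\mathcal E/h).$$
Since $\mathcal E\le C$, minimizing over $h\in\,]0,1]$ proves (4.6).

*Step 3.* We insert in (4.4) a partition of unity associated with a lattice $(Z_j)$. For $\delta\le\delta_0/2$, the estimates (4.5) and (4.6) give
$$\int\eta_\delta\,de\le C\delta\int\sum_j\eta_\delta(Z_j)\,\theta_{Z_j}\,de\le C\delta\int\eta_\delta\,de,$$
with $C$ independent of $\delta$. The integral is finite, so $e=0$. By (4.6), $\omega=\pi=0$, and hence $\mu=\mu_0$. ■

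## 5. LINEARIZATION AT THE TWO SIDES OF THE LAYER

Convergence to $(W_0,P_0)$ controls any fixed number of switches. To control all of them, and both free boundaries, at a fixed $M$, we need estimates at every smaller scale. We treat together the following two problems in $\mathcal C_1$:
$$\text{(F)}\qquad HW=-\xi-a,\quad \xi\in\operatorname{Sign}v,\quad H^*v+cv=W;$$
$$\text{(O)}\qquad v\ge0,\quad Hv=(a-1)\chi_{\{v>0\}}.$$
Here $|a|\le\frac12$ and $0\le c\le1$, with $c=0$ in case (O).

In case (F), we put $d=4$ and use the Fuller profiles. In case (O), we put $d=2$, and the profile for a constant $a$ is $\frac12(1-a)x_+^2$. A *planar solution* is a function $\Phi=F(\nu\cdot x-s)$, where $|\nu|=1$ and $F$ is a profile for $a(0)$.

We write $\|\cdot\|$ for the norm of $L^2(\mathcal C_1)$, and $S$ for the interior of $\{v=0\}$. We put $\delta=[a]_\beta+\|c\|_\infty$ and assume $\delta\le1$. For $0<\rho\le1$, the function $v_\rho=\rho^{-d}v(\rho x,\rho^2t)$ solves a problem of the same type, with $\delta$ replaced by at most $\rho^\beta\delta$.

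**Lemma 5.1:** Let $\Phi$ be planar with $|s|\le1$, let $\pi=v-\Phi$, and let $\rho<1$.

(i) We have $\|\nabla\pi\|_{L^2(\mathcal C_\rho)}\le C_\rho(\|\pi\|+\delta)$. In case (F), the same bound holds for $\|W+\Delta\Phi\|_{L^2(\mathcal C_\rho)}$ and $\|\pi\|_{W^{2,1}_2(\mathcal C_\rho)}$.

(ii) If $\|\pi\|\le1$, then $|\pi|+|\nabla\pi|\le C_\rho\|\pi\|^\theta$ in $\mathcal C_\rho$, for some $\theta=\theta(n)>0$.

(iii) Let $\tau>0$. If $\|\pi\|+\delta$ is small in terms of $\rho$ and $\tau$, then $v=0$ in $\mathcal C_\rho\cap\{\nu\cdot x\le s-\tau\}$, and $|\nu\cdot x-s|\le\tau$ on $\partial S\cap\mathcal C_\rho$.

*Proof.-* In case (O), we have $\pi H\pi\le C\delta|\pi|$, which gives (i). In case (F), put $\omega=W+\Delta\Phi$. With some $\xi_0\in\operatorname{Sign}\Phi$, we have
$$H\omega=-(\xi-\xi_0)+O(\delta),\qquad H^*\pi=\omega-c\pi+O(\delta),\qquad(\xi-\xi_0)\pi\ge0. \tag{5.1}$$
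Let $\zeta$ be a cut-off function. We test the first equation with $\zeta^4\pi$ and the second with $\zeta^2\pi$. This yields
$$\|\zeta^2\omega\|^2\le C\big(\|\pi\|^2+\delta^2+\|\zeta\nabla\pi\|^2\big),\qquad \|\zeta\nabla\pi\|^2\le C\big(\|\pi\|^2+\delta^2+\|\pi\|\,\|\zeta^2\omega\|\big).$$
Absorption and interior regularity prove (i).

If $\|\pi\|\le1$, interior estimates now bound $v$ in $W^{2,1}_q(\mathcal C_\rho)$ for each finite $q$. Interpolation gives (ii).

The vanishing in (iii) follows from Lemma 3.1 in case (F), and from Lemma 3.2 in case (O). Where $\nu\cdot x\ge s+\tau$, assertion (ii) and Lemma 4.1(ii) give $|v|+|\nabla v|>0$. Such points are not in $\partial S$. ■

For a Fuller profile, let $V$ be the positive measure
$$V=\sum_j\frac{2}{|F'(z_j)|}\,\delta_{\{x_1=z_j\}}.$$
A *linearized solution* is a function $\pi\in L^2(\mathcal C_1)$ that vanishes for $x_1<0$ and satisfies:

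- in case (F), $\pi\in W^{2,1}_{2,loc}(\mathcal C_1)$ and $(\Delta^2-\partial_t^2+V)\pi=0$ for $x_1>0$;
- in case (O), $\nabla\pi\in L^2_{loc}(\mathcal C_1)$ and $H\pi=0$ for $x_1>0$.

**Lemma 5.2:** Let $\pi$ be a linearized solution with $\|\pi\|\le1$, and put $\dot F(x)=xF'(x)-d\,F(x)$. There are $b_0,b_1\in\mathbb R$ and $b'\in\mathbb R^{n-1}$, all bounded by $C_1$, such that
$$\big|\pi-(b_0+b'\cdot x')F'(x_1)-b_1\dot F(x_1)\big|\le C_1\rho^{d+1}\quad\text{in }\mathcal C_\rho,\qquad \rho\le\tfrac14. \tag{5.2}$$
The constant $C_1$ does not depend on the profile.

*Proof.-* In case (O), use odd reflection and Taylor's formula. We turn to case (F).

*Tangential regularity.* Since $|F'(z_j)|$ is comparable to $z_j^3$, Hardy's inequality gives $\int\phi^2\,dV\le C\int|\partial_1^2\phi|^2$ for compactly supported $\phi\in W^{2,1}_2$ vanishing for $x_1<0$. By translation and mollification, the identity
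$$\int H^*\pi\,H^*\phi+\int\pi\phi\,dV=0$$
extends to all such $\phi$. Taking $\phi=\zeta^4\pi$, we obtain the estimate of Lemma 5.1(i). We apply it repeatedly to difference quotients in $(x',t)$. Thus every derivative of $\pi$ in $(x',t)$ is bounded, for $|x'|\le\frac14$ and $|t|\le\frac1{16}$, as a function with values in $H^2(-\frac12,\frac12)$.

Let $\phi$ be $\pi$ or one of these derivatives. As a function of $x_1$, it satisfies
$$\phi''''+V\phi=g,\qquad\phi(0)=\phi'(0)=0,\qquad g=\big(\partial_t^2-\Delta_{x'}^2-2\Delta_{x'}\partial_1^2\big)\phi\in L^2(0,\tfrac12). \tag{5.3}$$

*The homogeneous equation.* The solutions of $\phi''''+V\phi=0$ on $]0,\infty[$ form a space of dimension four. Differentiating (4.1) shows that it contains $\phi_3=F'$ and $\phi_4=\dot F$. On this space, the form
$$[\phi,\chi]=\phi'''\chi-\phi''\chi'+\phi'\chi''-\phi\chi'''$$
is independent of $x$ and nondegenerate. The dilation $\phi\mapsto\phi(\kappa\,\cdot)$ preserves the space and multiplies the form by $\kappa^3$. It has the eigenvalues $\kappa^3$ and $\kappa^4$, so its other eigenvalues are $1$ and $\kappa^{-1}$.

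We obtain a basis $\phi_m$, $m\in\{-1,0,3,4\}$, with $\phi_m(\kappa x)=\kappa^m\phi_m(x)$. It satisfies $|\phi_m^{(l)}|\le Cx^{m-l}$ for $l\le3$, and the form pairs $\phi_m$ only with $\phi_{3-m}$. The constants are uniform, because the set of profiles is compact and the four eigenvalues stay distinct.

*Expansion at $x_1=0$.* Variation of constants in (5.3) gives
$$\phi^{(l)}=\sum_mc_m\phi_m^{(l)}\quad(l\le3),\qquad |c_m'|\le Cx^{3-m}|g| .$$
Since $g\in L^2$, we have $c_4=O(x^{-1/2})$, $c_3=O(1)$, and $c_m=c_m(0)+O(x^{7/2-m})$ for $m\le0$. The condition $\phi(0)=0$ forces $c_{-1}(0)=c_0(0)=0$. Hence $|\phi|\le Cx^3$ and $|\phi''|\le Cx$.

These bounds hold for all tangential derivatives, so in fact $|g|\le Cx$. Repeating the computation gives
$$\phi=c_3(0)F'+c_4(0)\dot F+O(x^5).$$
We insert this expansion, for $\pi$ and for $\nabla_{x'}\pi$, in
$$\pi(x_1,x',t)=\pi(x_1,0,0)+x'\cdot\nabla_{x'}\pi(x_1,0,0)+O\big((|x'|^2+|t|)x_1^3\big),$$
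and obtain (5.2). ■

**Lemma 5.3:** There are $\varepsilon_1,C>0$ with the following property. Let $0\in\partial S$, let $\Phi$ be planar with $|s|\le\frac12$, and let $\|v-\Phi\|+\delta\le\varepsilon\le\varepsilon_1$. Then there is a planar solution $\Phi_*=F_*(\nu_*\cdot x)$ such that
$$|s|+|\nu_*-\nu|\le C\varepsilon,\qquad\|(v-\Phi_*)_\rho\|\le C\varepsilon\rho^\beta\quad(0<\rho\le1).$$

*Proof.-* We first find $\vartheta\in\,]0,\frac14[$ and $\varepsilon_0,C_0>0$ for which the following holds. If $\|v-\Phi\|\le\varepsilon\le\varepsilon_0$ and $\delta\le\varepsilon_0\varepsilon$, then some $\Phi'=\ell^{-d}F(\ell(\nu'\cdot x-s'))$ satisfies
$$|\ell-1|+|\nu'-\nu|+|s'-s|\le C_0\varepsilon,\qquad|s'|\le\vartheta/2,\qquad\|(v-\Phi')_\vartheta\|\le\vartheta^\beta\varepsilon. \tag{5.4}$$

Take $C_0=4C_1$, and choose $\vartheta$ with $C_1|\mathcal C_1|^{1/2}\vartheta<\vartheta^\beta$. If no $\varepsilon_0$ works, there are counterexamples $v_i,\Phi_i$ with $\varepsilon_i\to0$ and $\delta_i/\varepsilon_i\to0$. We may assume that $\nu_i=e_1$ and $F_i\to F$. By Lemma 5.1(iii), $s_i\to0$.

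We claim that a subsequence of $\pi_i=(v_i-\Phi_i)/\varepsilon_i$ converges in $L^2_{loc}$ to a linearized solution $\pi$. On each compact subset of $\{x_1<0\}$, the $\pi_i$ vanish for large $i$.

In case (O), $H\pi_i\to0$ locally uniformly in $\{x_1>0\}$. The bound on $\nabla\pi_i$ excludes concentration of the $L^2$ norm on $\{x_1=0\}$. The claim follows.

In case (F), the bound in $W^{2,1}_{2,loc}$ gives strong local convergence of $\pi_i$ and $\nabla\pi_i$ in $L^2$. Near a plane $x_1=z_j$, the function $\Phi_i$ vanishes on a plane $x_1=z_j^i$. By Lemma 5.1(ii), $v_i$ vanishes there exactly on a graph $x_1=z_j^i+\tau_i(x',t)$, with $\tau_i\to0$ locally uniformly. The mean value theorem gives
$$\tau_i=-\frac{\varepsilon_i\,\pi_i(z_j^i,x',t)}{F'(z_j)+o(1)} .$$
The signs of $v_i$ and $\Phi_i$ differ only between the plane and the graph, and the traces of $\pi_i$ converge in $L^2_{loc}$. Hence $(\xi_i-\xi_{0,i})/\varepsilon_i\to V\pi$ in distributions on $\{x_1>0\}$. We pass to the limit in (5.1). Since $HH^*=\Delta^2-\partial_t^2$, the claim follows.

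With the coefficients of Lemma 5.2, put $\ell=1+\varepsilon_ib_1$ and $s'=s_i-\varepsilon_ib_0$. Let $\nu'$ be the unit vector in the direction $(1,\varepsilon_ib')$. Then $(\Phi_i'-\Phi_i)/\varepsilon_i$ converges uniformly to $(b_0+b'\cdot x')F'+b_1\dot F$. By (5.2), the inequalities (5.4) hold for large $i$. This is a contradiction.

We now iterate (5.4), starting with $\varepsilon/\varepsilon_0$ in place of $\varepsilon$. In the original variables, the successive parameters satisfy $|s_j|\le\vartheta^j/2$ and
$$|\ell_{j+1}/\ell_j-1|+|\nu_{j+1}-\nu_j|+\vartheta^{-j}|s_{j+1}-s_j|\le C\vartheta^{j\beta}\varepsilon .$$
They converge, and $s_j\to0$. Summing the increments proves the lemma. ■

**Proposition 5.1:** Let $v_i$ solve (F) or (O), with $\delta_i\to0$ and $a_i(0)\to0$. Assume that $v_i\to F(x_1)$ in $L^2(\mathcal C_1)$, where $F$ is a profile for $0$. Choose $h\in\,]0,\frac18]$ with $F(h)\neq0$. For large $i$, the following holds in the box $\{|x_1|\le h,\ |x'|<\frac18,\ |t|<\frac1{64}\}$.

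There is a function $\gamma$, whose $C^{1+\beta}$ norm tends to zero as $i\to\infty$, such that $v_i=0$ for $x_1\le\gamma(x',t)$.

In case (O), $v_i>0$ for $x_1>\gamma$.

In case (F), the zeros of $v_i$ above this graph form $C^{1+\beta}$ graphs $\gamma_1>\gamma_2>\cdots$, which decrease to $\gamma$. On them $\partial_1v_i\ne0$ and $|\nabla\gamma_j|\le1$. Moreover,
$$\lim_{j\to\infty}\frac{\gamma_{j+2}-\gamma}{\gamma_j-\gamma}=\kappa\big(a_i(\gamma,x',t)\big).$$

*Proof.-* We drop the index and put $\varepsilon=\|v-F\|+\delta+|a(0)|$. By Lemma 5.1, each segment of the box in the direction $e_1$ starts in $S$ and ends outside $\bar S$. It therefore meets $\partial S$.

Let $X=(x,t)\in\partial S$ lie in the box. We apply Lemma 5.3 in $\mathcal C_{1/2}(X)$, after adjusting the profile to $a(X)$ by Lemma 4.1(ii). This gives a planar solution $\Phi_X$ with interface through $X$ and normal $\nu_X$. We have $|x_1|+|\nu_X-e_1|\le C\varepsilon$, and the rescaled $L^2$ distance from $v$ to $\Phi_X$ in $\mathcal C_\rho(X)$ is at most $C\varepsilon\rho^\beta$. This last property determines $\nu_X$.

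Let $\tilde X=(\tilde x,\tilde t)$ be another such point, at distance $\rho\le\frac18$ from $X$. We apply Lemma 5.3 in $\mathcal C_{2\rho}(\tilde X)\subset\mathcal C_{3\rho}(X)$, starting from $\Phi_X$ with its profile adjusted to $a(\tilde X)$. We obtain
$$|\nu_X\cdot(\tilde x-x)|\le C\varepsilon\rho^{1+\beta},\qquad|\nu_{\tilde X}-\nu_X|\le C\varepsilon\rho^\beta .$$
Thus $\partial S$ is the graph of a function $\gamma$ with $\|\gamma\|_{C^{1+\beta}}\le C\varepsilon$, and $v=0$ below it.

At the point $X+\rho e_1$, with $0<\rho\le\frac14$, Lemma 5.1(ii) in $\mathcal C_{2\rho}(X)$ gives
$$|v-\Phi_X|+\rho\,|\nabla(v-\Phi_X)|\le C(\varepsilon\rho^\beta)^\theta\rho^d .$$
In case (O), this proves positivity.

In case (F), we combine it with Lemma 4.1(ii). The zeros above $X$ are simple, and $\nabla v$ is nearly parallel to $e_1$ at each of them. For small $\rho$ they correspond one to one to the zeros of $\Phi_X$. The quotient of the corresponding distances to $X$ tends to $1$, which gives the limit ratio. We number the zeros from the top face of the box, on which $v\ne0$. By the implicit function theorem, the $j$-th zero is a $C^{1+\beta}$ function of $(x',t)$. ■

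## 6. THE STRUCTURE THEOREM AND EXAMPLES

### 6.1. An exact bang-bang result

We write $X+s\nu$ for $(x+s\nu,t)$, and we set $\lambda^\infty=0$.

**Theorem 6.1:** Assume (2.1). Let $\mathcal O$ be an open set with compact closure in $Q$, such that $k>0$ on $\Gamma\cap\bar{\mathcal O}$. There are $M_0,L,C,s_0>0$ such that, for $M\ge M_0$, every extremal of $(P_M)$ has the following properties. In particular, they hold for every locally optimal pair.

**(i)** In $\mathcal O$ we have $|y-\hat z|\le C/M$. Moreover, $y=\hat z$ and $p=0$ at the points of $\mathcal O$ where $|z_d-\psi|$ and $|z_d-\varphi|$ are both at least $L/M$.

**(ii)** On $\Gamma\cap\mathcal O$ there are functions $s_0>h_0>h_1>\cdots$, decreasing to $h_\infty>-s_0$, such that all the sets
$$\Gamma_j=\{X+h_j(X)\nu(X)\ :\ X\in\Gamma\cap\mathcal O\},\qquad 0\le j\le\infty,$$
are $C^{1+\beta}$ hypersurfaces. If $X$ is on the upper sheet, then at $X+s\nu(X)$, $|s|<s_0$, we have
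$$\begin{aligned}&y=\psi,\quad p=0&&\text{for }s\ge h_0,\\ &\varphi<y<\psi&&\text{for }s<h_0,\\ &(-1)^jp<0,\quad u=(-1)^jM&&\text{for }h_{j+1}<s<h_j,\\ &y=z_d,\quad p=0&&\text{for }s\le h_\infty .\end{aligned}$$
On the lower sheet, the first line has $y=\varphi$, and the signs of $p$ and $u$ are reversed.

**(iii)** As $M\to\infty$, uniformly in $X$, in $0\le j\le\infty$ and in the extremal,
$$Mh_j(X)\longrightarrow k(X)\Big(c_F-\frac{1-\lambda^j}{\sigma}\Big).$$
For fixed $M$ and $X$, the quotient $(h_{j+2}-h_\infty)/(h_j-h_\infty)$ converges as $j\to\infty$, and its limit is $\lambda^2+O(1/M)$.

**(iv)** In $\mathcal O$, the adjoint state is locally Lipschitz, with $|p|\le CM^{-3}$ and $|\nabla p|\le CM^{-2}$. There we have
$$\mu=(z_d-y)\,\chi_{\{y=\varphi\}\cup\{y=\psi\}}\,dx\,dt\ \pm\ m\,dS_t\,dt .$$
Here $dS_t$ is the surface measure on the time slice of the boundary of the contact set. The sign is $+$ for $\psi$ and $-$ for $\varphi$. The density $m$ is continuous and positive, and equals the size of the jump of $\nabla p$. On $\Gamma_0$,
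$$M^2m\longrightarrow\tfrac12c_F^2k^3\qquad\text{uniformly as }M\to\infty .$$

*Proof.-* Assertion (i) is Proposition 3.1. The hypothesis on $k$ remains true if $\mathcal O$ is slightly enlarged, and we carry out the proof for the enlarged set.

Choose $s_0$ so small that the segments $X+s\nu(X)$, $|s|<s_0$, form a tubular neighbourhood. We also require that $z_d-\psi$, respectively $\varphi-z_d$, be comparable to $s$ along them. By Proposition 3.1, only the parts $|s|\le R/M$ remain to be described, with $R$ fixed.

Take any sequence of extremals with $M_i\to\infty$, and any points $X_i$ on the upper sheet. It suffices to prove the assertions along a subsequence, near the segment through $X_i$. We may assume that $k(X_i)\to k>0$ and, after rotations, that $\nu(X_i)=e_1$. We magnify around $X_i$.

*Step 1: convergence.* We have $W_i+G_i\to-kx_1$ locally uniformly. By Proposition 3.1, $W_i$ and $P_i$ are locally bounded. Hence $W_i$ is bounded in $W^{2,1}_{q,loc}$, and the positive measures $\mu_i$ are locally bounded. So are the measures $H^*P_i$, which makes $(P_i)$ precompact in $L^2_{loc}$. The coefficients $a_d$ and $a_\psi$ tend to zero in $C^\beta_{loc}$, and $c$ tends to zero uniformly.

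Along a subsequence we can pass to the limit in (2.4) and (2.5), including the relations $\xi_iP_i=|P_i|$ and $G_i\mu_i=0$. The limit solves (4.2). By Proposition 3.1, $P$ and $W-\min(0,-kx_1)$ are bounded and vanish outside a strip. Theorem 4.1 identifies the limit as $(W_0,P_0,\mu_0)$.

*Step 2: the interfaces.* We work in $|x_1|\le R$, with $(x',t)$ in a small fixed neighbourhood of the origin and $i$ large.

On compact subsets of $\{x_1<x_c\}$ we have $G_i>0$. There $(W_i,P_i)$ solves (F), and $P_i,\nabla P_i$ converge uniformly. By Lemma 3.1, $W_i=P_i=0$ on compact subsets of $\{x_1<x_s\}$. Near $x_1=x_s$, Proposition 5.1 applies after a fixed rescaling. It gives the boundary of the tracking region and all but finitely many switching graphs. The remaining ones come from simple zeros of $P_0$, by the implicit function theorem.

For $x_1>x_c-4r$, condition (4.3) and Lemma 3.3(ii) show that $P_i\le0$ and that $G_i$ solves (O). We apply Proposition 5.1, after a reflection, and Lemma 3.2. They show that the contact set is $\{x_1\ge\gamma_0(x',t)\}$, where $\gamma_0\to x_c$ in $C^{1+\beta}$. On the contact set $|\xi_i|=|a_\psi|<1$ almost everywhere, so $P_i=0$. For $x_c-4r<x_1<\gamma_0$, the strong maximum principle gives $P_i<0$.

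All these graphs have spatial slope at most one, and the neighbouring normal segments have direction $e_1+o(1)$. Each segment therefore meets each graph exactly once. This proves (ii).

The zeros of $P_0$ in $]x_s,x_c]$ are the points $x_s+D\lambda^j$. This gives the limit in (iii) for each $j$, including $j=\infty$. Monotonicity in $j$ makes the convergence uniform. The limit ratio follows from Proposition 5.1, because $\kappa(a_d)=\lambda^2+O(1/M)$.

*Step 3: the multipliers.* Away from the contact boundary, (iv) follows from interior estimates and from (2.2).

Near the contact boundary, put $U=-P_i\ge0$. This function is bounded, satisfies $H^*U\le C$, and vanishes for $x_1>\gamma_0$. At every scale, its zero set fills a fixed fraction of each time slice of the cylinders centred on the graph. The weak Harnack inequality therefore shows that $U$ tends to zero at the graph.

In $\{x_1<\gamma_0\}$, the function $H^*U$ is bounded. We use the following boundary estimate [13, 16]. A bounded continuous solution of the heat equation with bounded right-hand side, which vanishes on a lateral $C^{1+\beta}$ graph, is locally $C^{1+\beta'}$ up to the graph for some $\beta'>0$. Its norm is controlled by these bounds and by the norm of the graph.

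Thus $P_i$ is Lipschitz, uniformly in $i$. By the interior convergence, the one-sided values of $\nabla P_i$ on the graph converge uniformly to $F'(D)e_1=\frac12c_F^2k^3e_1$.

For small $\tau>0$, the time slices of $\{U=\tau\}$ are $C^1$ graphs, and
$$H^*(U-\tau)^+=\chi_{\{U>\tau\}}H^*U-|\nabla U|\,dS^\tau_t\,dt,$$
where $dS_t^\tau$ is their surface measure. As $\tau\to0$, these graphs converge in $C^1$ to the slices of the contact boundary. We pass to the limit and compare with (2.5). This gives
$$\mu_i=-W_i\chi_{\{G_i=0\}}+|\nabla P_i|\,dS_t\,dt .$$
Returning to the original variables proves (iv). ■

**Remark 6.1:** The regularity in (iv) cannot be improved when $\Gamma$ meets $\mathcal O$, however smooth the data are. Since $m>0$, the gradient of $p$ is discontinuous and $\mu$ is not a function.

### 6.2. Examples

- Let the data be $C^\infty$, and let $0$ be a regular value of $z_d-\psi$ and of $z_d-\varphi$ as functions of $(x,t)$. By Sard's theorem, this holds after adding almost any constant to $z_d$. Applying Sard's theorem again, to the function $t$ on $\Gamma$, shows that $k>0$ on almost every time slice. For each such time and each $\Omega'\Subset\Omega$, Theorem 6.1 applies to $\Omega'\times I$, where $I$ is an interval around that time.

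- Take $f(y)=y^3$ and $\psi=-\varphi=1$, as in the first family of [3, Remark 5.1]. Let $\Omega=B_{\sqrt2}$ and $z_d=2-|x|^2$. Then $\Gamma=\{|x|=1\}$ and $k=2$. On interior regions and for large $M$, the contact set ends at
$$|x|=1-\frac{2c_F+o(1)}M\approx1-\frac{0.889}M ,$$
and exact tracking begins at
$$|x|=1+\frac{2/\sigma-2c_F+o(1)}M\approx1+\frac{2.389}M .$$
The control switches infinitely often on each radius between these two surfaces. The surface density of $\mu$ is $(4c_F^2+o(1))M^{-2}\approx0.791\,M^{-2}$.

## 7. CONCLUSION

For wide control bounds, the three alternatives of the generalized bang-bang principle occur in a fixed order near every interior transversal crossing of the target with a state bound. This order determines the exact regularity of both multipliers. The threshold $M_0$ comes from a compactness argument and is not explicit. We have not treated narrow control bounds, the boundary of $Q$, or the points of $\Gamma$ where $k=0$.
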